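# Labelling Designs for Adaptively Chosen Language Model Updates That Are Nearly Optimal in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving language model produces a long sequence of updates, each chosen after the verdicts on its predecessors are known. Buying new human labels for every update is wasteful. Reusing labels lets the updates overfit them, and the prompts worth labelling depend on updates that have not yet been proposed. We show that these two difficulties together cost only a polylogarithmic factor. We propose Labelling with Reconciled Panels (LRP), which keeps several hidden samples, reweights them until neighbouring samples agree, and enlarges them online while learning where an automatic judge errs. With probability at least $1-\alpha$, all its estimates and decisions are correct, for every judge and every strategy of the developer. At every point of the sequence, LRP has used at most a polylogarithmic multiple of the labels needed by the best procedure that receives the updates in advance, is told the judge's total error and is asked for slightly more precision. The comparison is with all procedures and holds at a fixed level. When the labels are answer keys, the cost of $K$ adaptively chosen decisions grows only like $\log K$ and keeps the dependence on the gap and on the judge that Neyman allocation has for one decision.

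## 1 Introduction

When a large language model (LLM) improves itself, it proposes one update after another, and an evaluator has to say of each whether accuracy rose, fell or stayed within a tolerance. Reliable verdicts need human labels, although an LLM judge can reduce their number. Successive updates are evaluated on the same pool of prompts, so a label bought for one update is often informative about later ones. The evaluator wants every verdict to be right and the total number of labels to be small.

Zhou, Xie and Liu (2026) treat a single update. Their method, SOLD, corrects the judge's predictions with labels and samples each prompt above a safety floor. As the level tends to zero, it needs the fewest draws among procedures that bet on the corrected estimates. They leave open how many labels are needed at a fixed level, and how a design should use labels that carry over between rounds. The second question meets two obstacles. Later updates depend on the labelled sample through the earlier verdicts, which destroys the unbiasedness on which the tests rest. Moreover, the best design for a sequence concentrates on prompts that many updates share, and these are known only afterwards.

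The first obstacle is the subject of adaptive data analysis (Dwork et al., 2015). Up to logarithmic factors, Bassily et al. (2016) estimate $K$ adaptively chosen means to within $\epsilon$ from $\sqrt K/\epsilon^2$ observations, or from $\epsilon^{-3}$ observations on a finite domain. Lyu and Talwar (2024) show that the exponent 3 is necessary if the answers must also stay close to the sample means. For tracking only the best model, Blum and Hardt (2015) and Hardt (2017) obtain $\epsilon^{-3}$ and $\epsilon^{-5/2}$, and Allouah and Duchi (2026) review the remaining gaps. Feldman and Steinke (2018) let the error scale with the standard deviation of each query, at a cost polynomial in $K$, and Huh (2026) studies efficient mechanisms for dense distributions. Sun et al. (2026) reuse a benchmark in self-improvement by dividing the level among the possible histories of decisions. These methods take the sample as given and do not choose what to label.

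Work that does choose what to label assumes that the models do not depend on the labelled sample. This includes the active version (Zrnic and Candès, 2024) of prediction-powered inference (Angelopoulos et al., 2023), the sequential designs of Hsu and Shekhar (2026), and the method of Balachandran (2026), which labels only prompts on which two versions disagree. Mondal et al. (2026) let earlier audits guide the bets of a test whose evidence comes from new labels. We know of no method that both reuses labels validly and competes with the best design for the sequence that actually occurs.

We propose such a method, Labelling with Reconciled Panels (LRP). Its first component gives every adaptively chosen query, under its own design, the error bound of Bernstein's inequality up to logarithmic factors (Theorem 1). Its second component builds the design online and competes with every design that is adequate in hindsight (Theorem 2). We then show that every valid procedure, however it samples and estimates, gives rise to an adequate design. This yields our main result (Theorem 3). With probability at least $1-\alpha$, all estimates are within their margins and, for every $k\le K$,

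$$
\text{labels used for the first }k\text{ updates}\ \le\ \operatorname{polylog}(NM)\,\log(KNM/\alpha)\,(1+n_k^\star).
$$

Here $N$ is the number of items that could be labelled, $M$ is the number of values of a label, and $n^\star_k$ is the minimax number of labels for those particular $k$ updates when they are announced in advance. With answer keys and a calibrated judge, all $K$ three-way decisions together need $\{\mathbb E\sigma\}^2/\Delta^2+1/\Delta$ labels up to logarithmic factors, where $\sigma^2$ is the judge's probability of error and $\Delta$ is the smallest gap (Theorem 4).

Several ingredients are borrowed. Permanent random numbers are due to Brewer, Early and Joyce (1972), and multiplicative reweighting of a sample goes back to Deming and Stephan (1940). Answering from a model that is corrected when the data contradict it is the idea of Hardt and Rothblum (2010), and describing a transcript by its rare corrections follows Dwork et al. (2015) and Blum and Hardt (2015). The safety floor is from Zhou, Xie and Liu (2026). Our updates of the design adapt online covering algorithms (Buchbinder and Naor, 2009; Azar et al., 2016), and the lower bound uses a change of measure as in Kaufmann, Cappé and Garivier (2016).

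Section 2 describes the problem and LRP, Section 3 bounds the number of labels, and Section 4 discusses the limits of the results. The supplement contains all proofs.

## 2 Methodology

### 2.1 Problem setup

The pool has $N_0$ prompts. We call whatever a human is asked to label an *item*. There are at most $N\ge\max(N_0,4)$ items, and item $x$ has a label $Y(x)$ in a set $\mathcal Y$ of size $M\ge2$. The change $\theta$ in accuracy caused by an update satisfies

$$
N_0\theta=S:=\sum_x a(x,Y(x))
$$

for a known function $a$ with values in $\{-1,0,1\}$. This covers both common ways of labelling.

- **Answer keys.** An item is a prompt, $Y(x)$ is its correct answer and $N=N_0$. If the versions answer $y_{\rm new}(x)$ and $y_{\rm old}(x)$, then $a(x,y)=\mathbf 1\{y=y_{\rm new}(x)\}-\mathbf 1\{y=y_{\rm old}(x)\}$.
- **Labelled responses.** An item is a prompt with one response, and $Y(x)\in\{0,1\}$ says whether the response is correct. On a prompt where the versions differ, $a(x,y)=y$ for the new response and $a(x,y)=-y$ for the old one. Elsewhere $a=0$. Items are numbered as they appear, and $K$ updates involve at most $N=2KN_0$ of them.

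In both cases $a(x,\cdot)$ is either zero or nonconstant. In the latter case we call $x$ a *candidate*, and its range $h(x)=\max_ya(x,y)-\min_ya(x,y)$ is 1 or 2. Write $\mathcal C$ for the set of candidates and $h(B)=\sum_{x\in B}h(x)$. A *request* $(a,m)$ consists of such a function and a margin $m\ge1/2$. An answer $\hat S$ is *correct* if $|\hat S-S|\le m$. At most $K$ requests arrive, each after the previous one has been answered.

The judge supplies for each item a guess $\hat y(x)$ and a confidence $\omega(x)\in[1,N]$. One may take $\omega=1$, or $\omega(x)=1/\sigma(x)$ if the judge reports probability $\sigma(x)^2$ of being wrong. Let $\mathcal X_k$ be the set of items that are candidates in at least one of the first $k$ requests. The judge's *loss* is

$$
b_k=\sum_{x\in\mathcal X_k}\omega(x)\mathbf 1\{Y(x)\ne\hat y(x)\}. \tag{1}
$$

It is unknown to the evaluator, and we assume nothing about it.

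The developer chooses each request by an arbitrary, possibly randomised rule. It may know all labels, the judge's output and all earlier answers. Since it writes the responses, we even let it choose $Y(x)$, $\hat y(x)$ and $\omega(x)$ when $x$ first becomes a candidate, after which they are fixed. It learns about the evaluator's random numbers only through the answers. In particular, it is not told which or how many items were labelled.

Throughout, $\Theta=\log(N^2M)$, $C$ denotes a universal constant, and $|r|=\sum_xr(x)$ for a nonnegative function $r$ of the items.

### 2.2 Reconciled panels

Let $L=\lceil\log_2N\rceil$, and draw independent uniform ranks $\xi_j(x)\in(0,1]$ for $j\le L$ and $x\le N$. A *design* is a function $r$ from the items to $[0,1]$. Item $x$ belongs to *panel* $j$ if $\xi_j(x)\le r(x)$, and it is labelled once it belongs to some panel. Designs only increase over time, so every label stays in use.

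Write $\mu f$ for the integral of $f$ under a measure $\mu$. Let $\nu$ be the uniform distribution on $\mathcal Z=\{1,\dots,N\}\times\mathcal Y\times(0,1]$, and define measures $D$ and $\Pi_j$ on $\mathcal Z$ by

$$
Df=\sum_x\int_0^1f(x,Y(x),\xi)\,d\xi,\qquad \Pi_jf=\sum_xf(x,Y(x),\xi_j(x)).
$$

A *query* consists of a design $r$, at least as large as the previous one, and a measurable function $f:\mathcal Z\to[-1,1]$ that vanishes where $\xi>r(x)$. The goal is to estimate $Df$. The value $\Pi_jf$ can be computed from the labels of panel $j$, but it is biased when $f$ depends on earlier answers.

For a bound $I$ on the number of queries and a level $\alpha\in(0,1)$, put

$$
\ell=\log\{16L(I+N)/\alpha\},\qquad \tau=72\,\Theta\ell,\qquad w=12(L+1)^2\tau .
$$

We maintain functions $g_0,\dots,g_L$ on $\mathcal Z$, initially zero, and the measures

$$
D_0=e^{g_0}\nu,\qquad D_j=e^{g_j}(\Pi_j+\nu),\quad j=1,\dots,L .
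$$

Level 0 is a model that contains no sample, and level $j\ge1$ is a smoothed and reweighted panel. *Link* $j$ joins levels $j-1$ and $j$. A query is handled by repeating the following *sweep*.

1. Compute $\hat V=D_0f^2+w$ and the four functions
$$
u=\pm\{\tau/(12\hat V)\}^{1/2}f,\qquad u=\pm f^2/\{8(L+1)\}.
$$
2. In a fixed order, look for a link $j$ and one of these $u$ such that
$$
D_{j-1}(1-e^{2u})+2D_j(1-e^{-u})>\tau . \tag{2}
$$
3. If there is such a pair, take the first and make a *move*: add $2u$ to $g_{j-1}$ and subtract $u$ from $g_j$. Otherwise output $\hat A=D_0f$ and $\hat V$, which ends the query.

The integrands in (2) vanish where $\xi>r(x)$, so a sweep uses only labels that have been bought.

**Theorem 1 (Reuse of labels).** *Suppose that at most $I$ queries are made. Suppose that each query, and the label of each item on which the design becomes positive, is determined by the earlier outputs and by randomness independent of the ranks. With probability at least $1-\alpha$, all queries end within $I+N$ sweeps in total, and for every query*

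$$
|\hat A-Df|\le(w\hat V)^{1/2},\qquad \hat V\le2(Df^2+w),
$$

*and at most $3L|r|+L\ell$ items have been labelled.*

The error is thus at most $(2wDf^2)^{1/2}+2w$. This is the form of Bernstein's inequality for one query fixed in advance, with $w$ in place of $\log(1/\alpha)$.

The idea of the proof is as follows. The outputs depend on panel $j$ only through the list of moves that touch level $j$, so the length of that list limits how far the panel can be overfitted. Each move removes more disagreement than its own description can create. The moves must therefore be paid for by the initial error of level 0, and a move at link $j$ is charged $2^{j-1}$ times. No move at link $L$ can be afforded, so the last panel behaves like a fresh sample throughout.

### 2.3 Labelling design

Fix $\gamma\in(0,1/2]$ and put $\Gamma=544w/\gamma^2$. When an item first becomes a candidate, it receives a *rate* $\lambda(x)=1/N$ and *error weights* $\rho(x,y)=e^{-\Theta}$ for all $y\ne\hat y(x)$. Both only increase, and both carry over between requests. The design is $r(x)=\min\{1,\Gamma\lambda(x)\}$, with $r(x)=0$ for items that have not been candidates. The error weights record where the judge is suspected of being wrong. Put

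$$
\bar\rho(x)=\sum_{y\ne\hat y(x)}\rho(x,y),\qquad \psi(x)=\omega(x)\exp\{\bar\rho(x)/(4\Theta)\}.
$$

For a request $(a,m)$, let $c(x,y)=a(x,y)-a(x,\hat y(x))$ be the correction to the judge's prediction, and let

$$
\rho_a(x)=\min\Big\{1,\sum_{y:\,c(x,y)\ne0}\rho(x,y)\Big\},
$$

$$
F=\{x\in\mathcal C:\lambda(x)<1/m\},\qquad U=\{x\in\mathcal C:1/m\le\lambda(x)<1/\Gamma\}.
$$

The candidates in $F$ lie below the safety floor $1/m$, and those in $U$ are sampled. The others have $r(x)=1$ and are labelled outright. LRP handles the request as follows, recomputing these quantities after every change.

1. **Floor.** If $h(F)>(2-\gamma)m$, set $\lambda(x)=2/m$ on $F$.
2. **Variance.** While $\sum_{x\in U}\rho_a(x)/\lambda(x)>4m^2$, multiply $\lambda(x)$ by $1+\rho_a(x)/\{m\lambda(x)\}^2$ for all $x\in U$.
3. **Estimate.** Make the query
$$
f(x,y,\xi)=\mathbf 1\{x\in U,\ \xi\le r(x)\}\,\frac{c(x,y)}{2m\lambda(x)} .
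$$
If $\hat V\le34\Gamma$, end the request with the answer
$$
\hat S=\sum_{x\in F}\operatorname{mid}(x)+\sum_{x\in U}a(x,\hat y(x))+\frac{2m\hat A}{\Gamma}+\sum_{x\in\mathcal C\setminus(F\cup U)}a(x,Y(x)),
$$
where $\operatorname{mid}(x)$ is the midpoint of the range of $a(x,\cdot)$.
4. **Learning.** Otherwise, for every $x\in U$ with $\rho_a(x)\le1/2$ and every $y$ with $c(x,y)\ne0$, multiply $\rho(x,y)$ by $1+1/\{m\lambda(x)\psi(x)\}$. Return to step 2.

All multipliers lie in $[1,2]$, so $\lambda\le4$ and $\rho\le1$ at all times. Each pass of step 2 adds more than 4 to $|\lambda|$, so there are at most $N$ passes in the whole run. We set $I=K+\lceil2\Theta N^2\rceil$. If more than $I$ queries or $I+N$ sweeps would be needed, LRP labels every candidate from then on. Each $g_j(x,y,\cdot)$ is a step function with at most one jump per move, so the number of arithmetic operations is polynomial in $N$, $M$ and $K$.

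**Proposition 1.** *With probability at least $1-\alpha$, LRP makes at most $I$ queries, the conclusions of Theorem 1 hold, and the following hold as well.*

*(a) Every answer is correct, and every answer with $m=1/2$ is exact.*

*(b) After request $k$, for every $k$,*

$$
\sum_{x\in\mathcal X_k}\omega(x)\bar\rho(x)\le4\Theta(1+b_k),\qquad \max_{x\in\mathcal X_k}\bar\rho(x)\le4\Theta^2. \tag{3}
$$

By part (b), LRP never suspects the judge of much more error than it has committed, although LRP does not know $b_k$.

### 2.4 Three-way decision

For a tolerance $\delta\in(0,1)$, an update is improved if $\theta>\delta$, worsened if $\theta<-\delta$ and negligible otherwise. To decide, we make the requests $(a,2^i)$ for $i=\lceil\log_2N_0\rceil,\dots,0,-1$ in turn. We stop as soon as the interval with end points $(\hat S\pm2^i)/N_0$ lies in one of the three regions, or else read the decision from the exact answer at $i=-1$. For $K$ updates we run LRP with $K(\lceil\log_2N_0\rceil+2)$ in place of $K$. By Proposition 1(a), the probability that any decision is wrong is at most $\alpha$.

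## 3 Theoretical analysis

Section 3.1 compares LRP with designs chosen in hindsight, and Section 3.2 compares those designs with arbitrary procedures. Section 3.3 applies the results to the decisions, and Section 3.4 shows what is lost by designing for one update at a time.

### 3.1 Adequate designs

Given error weights $\rho$, call a function $\lambda^\star\ge0$ *adequate* for a request $(a,m)$ if there is a set $B\subseteq\mathcal C$ such that

$$
h(B)\le2(1-\gamma)m,\qquad \lambda^\star\ge\frac1m\ \text{ on }\mathcal C\setminus B,\qquad \sum_{x\in\mathcal C\setminus B:\ \lambda^\star(x)<1}\frac{\rho_a(x)}{\lambda^\star(x)}\le m^2. \tag{4}
$$

The first condition allows a few candidates to be ignored. The second is a safety floor. The third bounds the variance contributed by the candidates that are not labelled outright.

**Theorem 2 (Online design).** *Let $\lambda$ and $\rho$ be the rates and error weights of LRP after request $k$. If $\lambda^\star$ is adequate, given $\rho$, for each of the first $k$ requests, then*

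$$
|\lambda|\le1+(16/\gamma+6\Theta)\,|\lambda^\star| .
$$

This statement is deterministic, so $\lambda^\star$ may be chosen after the whole run has been seen.

### 3.2 Lower bound and achievability

Fix the first $k$ requests $(a_i,m_i)$, the judge's output on $\mathcal X_k$ and the number $b_k$. A *competitor* is any procedure that is given all of these in advance, reads labels of items in $\mathcal X_k$ one at a time by an adaptive and randomised rule, and outputs $\tilde S_1,\dots,\tilde S_k$. It must be valid whatever the quality of the judge, in the sense that for every labelling $Y'$ of $\mathcal X_k$ and every $i\le k$,

$$
\Pr\Big\{\Big|\tilde S_i-\sum_xa_i(x,Y'(x))\Big|>(1-\gamma)m_i\Big\}\le0.05. \tag{5}
$$

Its cost is its largest expected number of labels over the labellings $Y'$ for which the loss (1) is at most $b_k$. Let $n_k^\star$ be the infimum of the costs of all competitors.

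A competitor faces no adaptive developer, and it controls each error separately, with no correction for multiplicity. It is restricted neither to a class of estimates nor to a sampling scheme. Its only handicap is the factor $1-\gamma$ in the margins.

**Theorem 3 (Lower bound and achievability).**

*(a) For all positive error weights $\rho$ that satisfy (3), some $\lambda^\star$ is adequate for each of the first $k$ requests and has $|\lambda^\star|\le C\Theta^2(1+n_k^\star)$.*

*(b) For every judge and every developer, with probability at least $1-\alpha$, all answers of LRP are correct and, for every $k\le K$, the number of labels used for the first $k$ requests is at most*

$$
C\gamma^{-3}\,\Theta^7\log(KNM/\alpha)\,(1+n_k^\star).
$$

Part (a) is a lower bound on $n_k^\star$ in terms of the cheapest adequate design. In part (b), $n^\star_k$ is random, because it is evaluated at the updates that the developer actually proposed. LRP therefore benefits from whatever makes that sequence cheap in the sense of $n_k^\star$, such as small updates, overlapping updates, wide margins or an accurate judge, without being told about any of them.

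### 3.3 Labels for the three decisions

Let $\theta_i$ be the change in accuracy of update $i$, and let $\Delta_i=\min(|\theta_i-\delta|,|\theta_i+\delta|)$ be its gap. The gaps are unknown to LRP. Write $\mathbb E\sigma$ for the mean of $\sigma(x)$ over the pool.

**Theorem 4 (Labels for the decisions).** *Apply Section 2.4 to $K$ adaptively chosen updates, with $\gamma=1/2$. With probability at least $1-\alpha$, no decision is wrong and the following hold for every $k\le K$.*

*(a) The first $k$ decisions use at most $C\Theta^7\log(KNM/\alpha)(1+n_k^\star)$ labels, where $n_k^\star$ is computed for the first $k$ updates with margins $m_i=\max(1/2,N_0\Delta_i/4)$.*

*(b) Suppose that the labels are answer keys, that $\omega=1/\sigma$, and that among the prompts with any given value of $\sigma$ the judge is wrong on a proportion at most $\sigma^2$. With $\Delta=\min_{i\le k}\Delta_i$, the first $k$ decisions use at most*

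$$
C\,\Theta^6\log(KNM/\alpha)\left(\frac{\{\mathbb E\sigma\}^2}{\Delta^2}+\frac1\Delta\right)
$$

*labels.*

The two terms in (b) correspond to the variance under Neyman allocation and to the safety floor. They are the two quantities that govern the cost of one decision in Theorem 4 of Zhou, Xie and Liu (2026), here for an update that may change every answer. In (b) they pay for the whole sequence, even if the developer knows where the judge is wrong. Fresh labels for each update would multiply them by $k$.

An uninformative judge corresponds to $\sigma=1$, for which the assumption on the judge in (b) always holds. The bound is then $\Delta^{-2}$ up to logarithmic factors, against $\min(\sqrt K\Delta^{-2},\Delta^{-3})$ from Bassily et al. (2016). This does not contradict Lyu and Talwar (2024), because the answers of LRP need not be close to the mean over all labelled items.

### 3.4 Comparison with designs for single updates

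Valid reuse alone does not give Theorem 3. Take an integer $s\ge2$, $K=s^2$ updates with margin $m=s^2$, and prompts with two possible answers between which the judge is undecided. Every update changes the answers on a common block of $sm$ prompts and on a block of $m$ prompts of its own.

For one update all candidates look alike, so Neyman allocation and the initial design of SOLD treat them equally. If each is labelled independently with probability $p$, the weighted estimate of $S$ has variance $(s+1)m(1/p-1)$. This is at most $m^2$ only if $p\ge s/(2m)$. Even with perfect reuse, the separate blocks then take at least $s^3/2$ labels in expectation.

In contrast, the function $\lambda^\star$ equal to $2s/m$ on the common block and $2/m$ on the other blocks satisfies (4) for every $\rho$, and $|\lambda^\star|=4s^2$. By Theorems 1 and 2, LRP uses $s^2$ labels up to logarithmic factors. Designing for each update separately can therefore lose a polynomial factor.

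## 4 Discussion

For the evaluation of successive updates on a known pool, neither knowing the future updates nor having them independent of the labelled sample is worth more than a polylogarithmic factor in labels. This holds both for answer keys and for separately labelled responses, the case raised by Zhou, Xie and Liu (2026). Theorem 1 applies more widely, since it allows any bounded scores, any predictions and a different judge at each query.

The results concern orders of magnitude. The constants and the power of $\Theta$ are large, so on a pool of a few thousand prompts LRP as specified would label every candidate, and we report no experiments. We do not know the smallest possible overhead, or whether $\gamma$ can be taken to be zero. The benchmark $n^\star_k$ is specific to the sequence of updates but is a worst case over labellings with at most the judge's actual loss. In Theorem 4(a) it is the cost of estimating each change to a fraction of its gap, and a procedure that only has to decide could sometimes need fewer labels. Finally, the guarantees require that the panels be hidden from the developer, so the purchased labels cannot be released for training while the evaluation continues.

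## References

Allouah, Y. and J. Duchi (2026). How reusable are benchmarks with richer feedback? arXiv:2609.32109.

Angelopoulos, A. N., S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic (2023). Prediction-powered inference. *Science* 382, 669–674.

Azar, Y., N. Buchbinder, T.-H. H. Chan, et al. (2016). Online algorithms for covering and packing problems with convex objectives. In *IEEE Symposium on Foundations of Computer Science*.

Balachandran, V. B. (2026). Pay only for disagreement: Certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560.

Bassily, R., K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman (2016). Algorithmic stability for adaptive data analysis. In *ACM Symposium on Theory of Computing*.

Blum, A. and M. Hardt (2015). The Ladder: A reliable leaderboard for machine learning competitions. In *International Conference on Machine Learning*.

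Brewer, K. R. W., L. J. Early, and S. F. Joyce (1972). Selecting several samples from a single population. *Australian Journal of Statistics* 14, 231–239.

Buchbinder, N. and J. Naor (2009). Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research* 34, 270–286.

Deming, W. E. and F. F. Stephan (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Annals of Mathematical Statistics* 11, 427–444.

Dwork, C., V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth (2015). Generalization in adaptive data analysis and holdout reuse. In *Advances in Neural Information Processing Systems*.

Feldman, V. and T. Steinke (2018). Calibrating noise to variance in adaptive data analysis. In *Conference on Learning Theory*.

Hardt, M. (2017). Climbing a shaky ladder: Better adaptive risk estimation. arXiv:1706.02733.

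Hardt, M. and G. N. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. In *IEEE Symposium on Foundations of Computer Science*.

Hsu, C.-Y. and S. Shekhar (2026). Efficient sequential evaluation of large language models. arXiv:2607.17409.

Huh, J. S. (2026). Efficient adaptive data analysis over dense data distributions. arXiv:2602.07732.

Kaufmann, E., O. Cappé, and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17(1), 1–42.

Lyu, X. and K. Talwar (2024). Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

Mondal, J. J., M. Banik, M. S. A. Apurba, and M. M. A. Mahmud (2026). When can old evaluations certify a new model? Label-efficient release decisions under evaluator drift. arXiv:2609.32267.

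Sun, X., Y. Zeng, Z. She, and X. Wang (2026). Which self-improvements should we trust? Reliable self-improvement when agents reuse their benchmarks. arXiv:2609.33180.

Zhou, D., J. Xie, and Y. Liu (2026). Optimal labelling designs for sequential decisions on language model updates. arXiv:2611.29416.

Zrnic, T. and E. J. Candès (2024). Active statistical inference. In *International Conference on Machine Learning*.

## Supplement: Proofs

### S1 Proof of Theorem 1

The ranks are independent and $1+z\le e^z$. Hence, for fixed labels and a fixed bounded function $\phi$,

$$
\mathbb E\exp(\Pi_j\phi)\le\exp\{D(e^\phi-1)\}. \tag{S1}
$$

We also use $\nu\ge D/(NM)\ge e^{-\Theta}D$, and $e^z\le1+z+z^2$ for $|z|\le1$.

**Lemma S1.** *For fixed labels, a fixed bounded function $g$ and $t>0$,*

$$
\Pr\{Dg-(\Pi_j+\nu)(e^g-1)>1+4\Theta t\}\le e^{-t}.
$$

*Proof.* Put $\beta=4\Theta$ and $R=Dg-(\Pi_j+\nu)(e^g-1)$. Since $\nu$ has mass one, $R-1\le D(g-e^{g-\Theta})-\Pi_j(e^g-1)$. By (S1), $\mathbb Ee^{(R-1)/\beta}\le\exp\{D\chi(g)\}$, where

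$$
\chi(z)=(z-e^{z-\Theta})/\beta+e^{-(e^z-1)/\beta}-1 .
$$

By Markov's inequality it suffices to show that $\chi\le0$.

If $z\ge\beta/2$, then $e^{z-\Theta}\ge e^{z/2}\ge z$ and $e^{-(e^z-1)/\beta}\le1$, so $\chi(z)\le0$. For $z<\beta/2$, let $\zeta(z)=e^z-1+\beta\log(1-z/\beta)$. Its derivative has the sign of $z+\log(1-z/\beta)$, which has the sign of $z$ because $\beta\ge2$. So $\zeta(z)\ge\zeta(0)=0$. This says that $e^{-(e^z-1)/\beta}\le1-z/\beta$, and again $\chi(z)\le0$. ∎

**Step 1: replaying the run without one panel.** Put $t_0=I+N$ and

$$
R_0=Dg_0-\nu(e^{g_0}-1),\qquad R_j=Dg_j-(\Pi_j+\nu)(e^{g_j}-1),\quad j\ge1 .
$$

Every $g_j$ vanishes where $\xi>r(x)$, so these quantities involve only labels that have already been fixed. The other labels may be given arbitrary values.

Fix $j\ge1$ and $t\le t_0$. The *record* of level $j$ lists the sweeps among the first $t$ in which a move touched level $j$, and says for each which link and which of the four functions was used. There are at most $(8t_0)^i$ possible records with $i$ entries.

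Condition on the ranks of the other panels and on the randomness used to choose the queries and labels. Every possible record defines a *replay* of the first $t$ sweeps. In a listed sweep, the replay makes the listed move. In any other sweep, it searches only the links that do not touch level $j$. The replay never uses the ranks $\xi_j$, because the four functions and the outputs are computed from the query and from $D_0$. By induction over the sweeps, the replay of the true record coincides with the true run.

In the replay of a fixed record with $i$ entries, $g_j$, $r$ and the relevant labels do not depend on $\xi_j$. By Lemma S1, and by (S1) with $\phi=\mathbf 1\{\xi\le r(x)\}$, each of the inequalities

$$
R_j\le1+4\Theta(i+1)\ell,\qquad \#\{x:\xi_j(x)\le r(x)\}\le2|r|+(i+1)\ell \tag{S2}
$$

fails after sweep $t$ with probability at most $e^{-(i+1)\ell}$. Summing over $j$, $t$ and the records gives at most

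$$
2Lt_0e^{-\ell}\sum_{i\ge0}(8t_0e^{-\ell})^i\le\alpha/4 .
$$

Next consider the replay of the empty record of level $L$. For each sweep and each of its four functions $u$, (S1) with $\phi=-u$ shows that

$$
(D-\Pi_L)u\le Du^2+\ell \tag{S3}
$$

fails with probability at most $e^{-\ell}$. These probabilities sum to at most $4t_0e^{-\ell}\le\alpha/4$. From now on we assume that none of these failures occurs.

**Step 2: counting the moves.** Consider the true run after sweep $t\le t_0$. Let $i_j$ be the number of moves that have touched level $j$. Let $W$ be the sum over all moves of $2^{j-1}$, where $j$ is the link of the move. Then $\sum_{j\ge1}2^ji_j\le3W$.

Every move preserves the identity $\sum_{j=0}^L2^jg_j=0$. The terms $Dg_j$ therefore cancel in $\sum_j2^jR_j$, and a move at link $j$ increases this sum by $2^{j-1}$ times the left side of (2). Hence

$$
\tau W\le\sum_{j=0}^L2^jR_j .
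$$

For $j\ge1$ we have $R_j\le i_j\tau/6$. Indeed, $R_j=0$ if $i_j=0$, and otherwise (S2) gives $R_j\le12\Theta\ell\,i_j$. For level 0, let $E=\{(x,y,\xi):\xi\le r(x)\}$, so that $D(E)=|r|$ and $\nu(E)\le|r|$. Since $z-e^{z-\Theta}\le\Theta-1$,

$$
R_0\le\nu(E)+D\{(g_0-e^{g_0-\Theta})\mathbf 1_E\}\le\Theta|r| .
$$

Thus $\tau W\le\Theta|r|+\tau W/2$, that is,

$$
W\le|r|/(36\ell)\le N/36 .
$$

This has three consequences.

- Fewer than $N$ of the first $t_0$ sweeps are moves, so all queries end within $t_0$ sweeps.
- By (S2) and $\sum_ji_j\le2W$, at most $2L|r|+L\ell+2W\ell\le3L|r|+L\ell$ items are labelled.
- Since $2^{L-1}\ge N/2>W$, there is no move at link $L$. So $D_L=\Pi_L+\nu$, the record of level $L$ is empty, and (S3) holds in the true run.

**Step 3: accuracy.** Consider a sweep that ends a query, and put $J=L+1$ and $D_J=D$. Each of its four functions has $|u|\le1/2$ and satisfies

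$$
(D_j-D_{j-1})u\le\tau/2+2D_{j-1}u^2+D_ju^2,\qquad j=1,\dots,J. \tag{S4}
$$

For $j\le L$ this follows from the failure of (2) and $e^z\le1+z+z^2$. For $j=J$ it follows from (S3), $|\nu u|\le1$ and $\ell+1\le\tau/2$.

Let $V_j=D_jf^2+w$, so that $V_0=\hat V$. Apply (S4) to $u=\pm f^2/(8J)$. Since $f^4\le f^2$ and $4J\tau\le3w/(8J)$, we get

$$
|V_j-V_{j-1}|\le(2V_{j-1}+V_j)/(8J).
$$

So both $V_j/V_{j-1}$ and its inverse are at most $1+1/(2J)$. Since $\{1+1/(2J)\}^J<2$, we have $\hat V/2\le V_j\le2\hat V$ for all $j$. The case $j=J$ gives $\hat V\le2(Df^2+w)$.

Now apply (S4) to $u=\pm\eta f$ with $\eta=\{\tau/(12\hat V)\}^{1/2}$. This gives

$$
|(D_j-D_{j-1})f|\le\tau/(2\eta)+6\eta\hat V=(12\tau\hat V)^{1/2}.
$$

Summing over $j=1,\dots,J$ yields $|D_0f-Df|\le(w\hat V)^{1/2}$. ∎

### S2 Proof of Proposition 1

The function $f$ in step 3 has $|f|\le1$, because $|c|\le2$ and $m\lambda\ge1$ on $U$. The rates, the error weights and the answers depend on the ranks only through the outputs $\hat A$ and $\hat V$. So Theorem 1 applies to the first $I$ queries, and we work on its event. We show at the end that no further query is made.

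(a) We have

$$
Df=\frac{\Gamma}{2m}\sum_{x\in U}c(x,Y(x)),\qquad Df^2\le\frac{\Gamma}{m^2}\sum_{x\in U:\ c(x,Y(x))\ne0}\frac1{\lambda(x)} . \tag{S5}
$$

When an answer is given, the error from $U$ is at most $(2m/\Gamma)(34w\Gamma)^{1/2}=\gamma m/2$. The error from $F$ is at most $h(F)/2\le(1-\gamma/2)m$, by step 1. The other candidates contribute no error. If $m=1/2$, then $h(F)<1$, so $F$ is empty. The set $U$ is also empty, so $f=0$ and the answer is exact.

(b) Fix a time during request $k$ or at its end, and let $\Sigma$ be the sum of $4m$ over all uses of step 4 up to that time. Put

$$
\Phi=4\Theta\sum_{x\in\mathcal X_k}\{\psi(x)-\omega(x)\}\ \ge\ \sum_{x\in\mathcal X_k}\omega(x)\bar\rho(x).
$$

We bound $\Phi$ by $\Sigma$ using $e^z-1\le2z$ on $[0,1]$. The initial weights contribute at most 2 to $\Phi$, because $\omega\le N$ and initially $\bar\rho\le N^{-2}$. One use of step 4 raises $\bar\rho(x)$ by $\rho_a(x)/\{m\lambda(x)\psi(x)\}\le1/2$ at each item that it changes. It therefore raises $\Phi$ by at most $(2/m)\sum_U\rho_a/\lambda\le8m$, because step 2 has ended. Hence $\Phi\le2+2\Sigma$.

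For a bound in the other direction, let $\mathcal E=\{x\in\mathcal X_k:Y(x)\ne\hat y(x)\}$, let $\psi^*$ be the value of $\psi$ at the fixed time, and follow the quantity

$$
\Psi=\sum_{x\in\mathcal E}\psi^*(x)\log\rho(x,Y(x))
$$

up to that time, giving items their initial weights before they appear. When step 4 is used, $Df^2\ge\hat V/2-w\ge16\Gamma$, so the last sum in (S5) is at least $16m^2$. The items of $U$ with $\rho_a>1/2$ contribute at most $8m^2$ to it. Every other item in that sum lies in $\mathcal E$, and its $\log\rho(x,Y(x))$ rises by at least $1/\{2m\lambda(x)\psi(x)\}$. Since $\psi\le\psi^*$, the quantity $\Psi$ rises by at least $4m$.

Each $\log\rho(x,y)$ stays in $[-\Theta,0]$, so

$$
\Sigma\le\Theta\sum_{x\in\mathcal E}\psi^*(x)\le\Theta b_k+\Phi/4 .
$$

Together the two bounds give $\Sigma\le2\Theta b_k+1$ and $\Phi\le4\Theta(1+b_k)$. This proves the first part of (3). It also gives $\exp\{\bar\rho(x)/(4\Theta)\}\le2+b_k\le2+N^2\le e^\Theta$, which is the second part.

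Finally, each use of step 4 adds at least 2 to $\Sigma$, so at most $\Theta N^2+1/2$ of the first $I$ queries lead to step 4. Every other query ends a request. All $K$ requests therefore end within $I$ queries. ∎

### S3 Proof of Theorem 2

The initial rates sum to at most 1. The error weights only increase, so (4) also holds for each request with the weights in force at any time while it was handled. Since $\lambda$ only increases, neither of the two potentials below ever decreases.

Suppose that step 1 raises the rates. Then $h(F)>(2-\gamma)m$ and $h(B)\le(2-2\gamma)m$, so $h(F\setminus B)\ge\gamma h(F)/2$. Since $1\le h\le2$, we get $\#(F\setminus B)\ge\gamma\,\#F/4$. At each item of $F\setminus B$, $\min(\lambda,2\lambda^\star)$ rises by at least $1/m$, while $|\lambda|$ rises by at most $2\,\#F/m$ in total. The increase of $|\lambda|$ is thus at most $8/\gamma$ times that of $\sum_x\min(\lambda,2\lambda^\star)$. This potential never exceeds $2|\lambda^\star|$, so step 1 contributes at most $16|\lambda^\star|/\gamma$ over the whole run.

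Now consider a pass of step 2, and put $v=\sum_U\rho_a/\lambda>4m^2$ and $H=\sum_U\lambda^\star\rho_a/\lambda^2$. We bound the terms of $v$ in three cases.

- On $B$, which has at most $2m$ items, $\rho_a/\lambda\le m$.
- Where $\lambda^\star\ge1$, we have $\lambda^\star\ge\lambda$ and so $\rho_a/\lambda\le\lambda^\star\rho_a/\lambda^2$.
- Elsewhere, $\rho_a/\lambda\le\frac12(\lambda^\star\rho_a/\lambda^2+\rho_a/\lambda^\star)$.

By (4), $v\le2m^2+H+m^2/2$, and so $H\ge3v/8$. The pass raises $|\lambda|$ by $v/m^2$. Since $\log(1+z)\ge z/2$ on $[0,1]$, it raises $\sum_x\lambda^\star\log\lambda$ by at least $H/(2m^2)\ge3v/(16m^2)$. The rates stay in $[1/N,4]$, so this potential rises by at most $|\lambda^\star|\log(4N)\le\Theta|\lambda^\star|$ in total. Step 2 therefore contributes at most $6\Theta|\lambda^\star|$. ∎

### S4 Proof of Theorem 3

(a) Put $\kappa=160\Theta^2$. Draw the labels $Y'(x)$, $x\in\mathcal X_k$, independently, giving probability $q(x,y)=\rho(x,y)/\kappa$ to each $y\ne\hat y(x)$ and the rest to $\hat y(x)$. By (3), $\hat y(x)$ has probability at least $3/4$. A loss that exceeds $b_k$ is at least $\max(b_k,1)$, so by (3) and Markov's inequality it occurs with probability at most $8\Theta/\kappa\le0.05$.

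Take a competitor of cost at most $n_k^\star+1$, run it on $Y'$, and interrupt it if it is about to exceed $20(n_k^\star+1)$ labels. By Markov's inequality again, it *finishes* without interruption with probability at least $0.9$. Let $\pi(x)$ be the probability that this truncated run labels $x$. Then $|\pi|\le20(n_k^\star+1)$. Put

$$
\mu=10^5\pi,\qquad\lambda^\star=4000\,\kappa\mu ,
$$

so that $|\lambda^\star|\le C\Theta^2(1+n_k^\star)$. Fix one of the requests $(a,m)$, let $\tilde S$ be the competitor's answer to it, and put

$$
B=\{x\in\mathcal C:\mu(x)<1/m\},\qquad G=\{x\in\mathcal C:1/m\le\mu(x)<1\}.
$$

The second condition in (4) holds because $\lambda^\star\ge\mu$. We verify the other two.

*The ignored set.* Suppose that $h(B)>2(1-\gamma)m$. Choose a minimal $T\subseteq B$ with $h(T)>2(1-\gamma)m$, so that $\#T\le2m+1\le4m$. With probability at least $0.9-4\cdot10^{-5}$, the competitor finishes without labelling any item of $T$.

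Let $Y^+$ and $Y^-$ be obtained from $Y'$ by choosing the labels on $T$ to maximise and to minimise $a(x,\cdot)$. Their totals differ by $h(T)$. On the event just described, the competitor, with the same internal randomness, gives the same answer on $Y'$, $Y^+$ and $Y^-$. That answer is off by more than $(1-\gamma)m$ for $Y^+$ or for $Y^-$. Both are independent of the competitor's randomness, so by (5) this has probability at most $0.1$. This contradiction proves the first condition in (4).

*The variance.* Let $q_a(x)$ and $q_+(x)$ be the probabilities that $c(x,Y'(x))$ is nonzero and that it is positive. For $x\in G$ put

$$
d(x)=\frac{q_a(x)}{m\mu(x)}\in(0,1/4].
$$

It suffices to show that $\sum_Gd\le4000m$. Indeed, every item of $\mathcal C\setminus B$ with $\lambda^\star<1$ lies in $G$, and $\rho_a\le\kappa q_a$, so that $\rho_a/\lambda^\star\le md/4000$ on $G$.

Suppose instead that $\sum_Gd>4000m$. Replacing $a$ and $\tilde S$ by their negatives if necessary, we may assume that the items with $q_+\ge q_a/2$ carry more than $2000m$ of this sum. Choose a set $T$ of them with

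$$
2000m<s:=\sum_{x\in T}d(x)\le2001m .
$$

Define a second product law $q'$ as follows. At each $x\in T$, move probability $d(x)$ from $\hat y(x)$ to the labels with $c(x,y)>0$, in proportion to $q(x,y)$. The probability left on $\hat y(x)$ is at least $1/2\ge q_++d$. Bounding the Kullback–Leibler divergence by the chi-squared divergence,

$$
\mathrm{KL}\{q(x,\cdot)\,\|\,q'(x,\cdot)\}\le\frac{2d(x)^2}{q_+(x)+d(x)}\le\frac{4d(x)^2}{q_a(x)}=\frac{4d(x)}{m\mu(x)} .
$$

Let $\mathcal O$ consist of the labels outside $T$, the competitor's randomness and its truncated run. By the chain rule, the divergence between the laws of $\mathcal O$ under $q$ and $q'$ is

$$
\sum_{x\in T}\pi(x)\,\mathrm{KL}\{q(x,\cdot)\,\|\,q'(x,\cdot)\}\le\frac{4s}{10^5m}<\frac18 .
$$

By Pinsker's inequality, these laws are within $1/4$ in total variation.

Let $Z=\sum_{x\in T}c(x,Y'(x))$. Its mean under $q'$ exceeds its mean under $q$ by at least $s$. Since $|c|\le2$ and $q_a\le md$ on $G$, its variance under either law is at most

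$$
4\sum_{x\in T}\{q_a(x)+d(x)\}\le4(m+1)s\le12ms\le s^2/160 .
$$

By Chebyshev's inequality, under either law $Z$ is within $s/4$ of its mean with probability at least $0.9$.

The difference $\sum_xa(x,Y'(x))-Z$ depends only on the labels outside $T$. Subtracting it from $\tilde S$ gives an estimate $\tilde Z$ of $Z$, which is a function of $\mathcal O$ when the competitor finishes. By (5), under either law $|\tilde Z-Z|\le m<s/4$ with probability at least $0.95$.

Consider the event that the competitor finishes and $\tilde Z<\mathbb E_qZ+s/2$. It is determined by $\mathcal O$. Its probability is at least $0.9-0.1-0.05=0.75$ under $q$ and at most $0.1+0.05=0.15$ under $q'$. This contradicts the bound on the total variation and proves (a).

(b) Work on the event of Proposition 1, and fix $k$. The error weights after request $k$ are positive and satisfy (3). Part (a) and Theorem 2 are deterministic, so they apply to the realised requests and weights, and give

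$$
|\lambda|\le C\gamma^{-1}\Theta^3(1+n_k^\star).
$$

We have $|r|\le\Gamma|\lambda|$, $L\le C\Theta$, $\Gamma\le C\gamma^{-2}\Theta^3\ell$ and $\ell\le C\log(KNM/\alpha)$. By Theorem 1, the number of labels is at most

$$
3L\Gamma|\lambda|+L\ell\le C\gamma^{-2}\Theta^4\log(KNM/\alpha)\,(1+|\lambda|). \tag{S6}
$$

Substituting the bound on $|\lambda|$ proves (b). ∎

### S5 Proof of Theorem 4

Work on the event of Proposition 1, on which no decision is wrong. The larger number of requests changes $\log(KNM/\alpha)$ by at most a constant factor.

The interval obtained with margin $m$ lies within $2m/N_0$ of $\theta_i$, so it settles update $i$ if $2m<N_0\Delta_i$. The first margin is at least $N_0$, and a later margin $m$ is used only if $2m$ did not settle the update. Every margin used for update $i$ is therefore at least $m_i=\max(1/2,N_0\Delta_i/4)$.

(a) A competitor for the requests $(a_i,m_i)$, $i\le k$, also serves all the requests made for the first $k$ updates, with the same items and the same loss. Theorem 3(b) gives the bound.

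(b) We may assume $\Delta>0$. Here $N=N_0$, and the assumption on the judge gives $b_k\le\bar b:=N\,\mathbb E\sigma$. Let $m=\max(1/2,N\Delta/4)$ and

$$
\lambda^\star(x)=\frac1m+\frac{4\Theta(1+\bar b)\,\sigma(x)}{m^2}.
$$

By (3), $\sum_{x\in\mathcal X_k}\bar\rho(x)/\lambda^\star(x)\le m^2$. So $\lambda^\star$ is adequate, with $B$ empty, for every request with margin at least $m$. Since $\bar b/m^2\le2N/m$,

$$
|\lambda^\star|\le\frac Nm+\frac{4\Theta(1+\bar b)\bar b}{m^2}\le C\Theta\left(\frac1\Delta+\frac{\{\mathbb E\sigma\}^2}{\Delta^2}\right).
$$

Theorem 2, (S6) and $\Delta\le1$ complete the proof. ∎
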